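\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\bb}{\bar{\mathfrak b}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{\bf Multi-Agent Zeroth-Order Optimization with Coupled Constraints:
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Duan and Tang for
multi-agent zeroth-order feedback optimization with coupled constraints. We treat
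constraint extrapolation as a perturbation of the size of one primal step, and let
the contraction of the averaging step absorb the disagreement between the local
multipliers. A single estimate of a penalty function then yields both the
optimality gap and the constraint violation, for the original algorithm and
parameters and with constants no larger than the original ones. The same estimate
improves the oracle complexity. Two conditions that the original proof uses tacitly
are made explicit, and examples show that the theorem is false without them.
\end{abstract}

\section{Introduction}

In multi-agent feedback optimization, each agent controls one block of a joint
action and learns about the costs only by observing their values. Tang, Ren and
Li~\cite{TRL} solved such problems by passing two-point difference
quotients~\cite{NS,Shamir} through the communication network. When the agents also
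share constraints $\sum_i g_i(x^i)\le0$, a standard approach is to keep local copies
of the Lagrange multiplier and average them among neighbors; see, e.g.,
\cite{CNS,FMGP,MC}, and \cite{Yi} for bandit feedback with separable costs.

The work closest to this paper is that of Duan and Tang~\cite{DT}, who combined
these two mechanisms with the constraint extrapolation technique of~\cite{BDL,NB}.
Their main theorem gives explicit $O(1/\sqrt T)$ bounds on the optimality gap and
the constraint violation after $T$ rounds. Their proof, the only one we know of,
follows~\cite{BDL} and takes eleven lemmas. It passes to a smoothed constrained
problem, telescopes the extrapolation terms under coupled step size conditions,
introduces an auxiliary dual sequence to control the noise, and solves a recursion
for the consensus error.

\subsection{Our Contributions}

We prove the theorem of~\cite{DT} without any of those four steps. The proof
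consists of four short lemmas and rests on three observations.
\begin{enumerate}
\item The extrapolated constraint value differs from $g_i(x_t^i)$ by the order of
one primal step. The target bound already contains an error of this order, so no
cancellation is needed.
\item Averaging decreases the squared distance to any common multiplier by a
multiple of the squared disagreement. This pays for the only term in which the
disagreement occurs. The resulting inequality holds on every sample path, so it can
be maximized over the multiplier before taking expectations.
\item If a delayed gradient estimate is indexed by the round in which it was
generated, gradients at different iterates never have to be compared.
\end{enumerate}
Beyond elementary convexity, we use only Gaussian integration by parts and the
Gaussian Poincar\'e inequality.

The individual devices are not new. The projected gradient inequality is the one
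in~\cite{Zinkevich}, and adding a primal and a dual inequality is the usual
treatment of saddle-point methods~\cite{NO}. Centering the multipliers at their mean
appears in~\cite{FMGP}, and retaining the decrease due to mixing is familiar from
Lyapunov analyses of consensus. The reindexing of delays comes from online
learning~\cite{QK}. Second moments of two-point estimators were bounded through
concentration in~\cite{Shamir} and through Poincar\'e inequalities in~\cite{ACPT}.
Our contribution is to show that these devices suffice.

\section{Problem Formulation}

We keep the setting and notation of~\cite{DT}. There are $n$ agents on a connected
undirected graph, with graph distances $b_{ij}$. Agent $i$ chooses $x^i$ in a compact
convex set $\X_i\subseteq\R^{d_i}$. Write $\X=\prod_i\X_i$ and $d=\sum_id_i$, so that
$b_{ij}<n\le d$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f_0(x):=\frac1n\sum_{i=1}^nf_i(x)
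\qquad\text{subject to}\qquad g(x):=\sum_{i=1}^ng_i(x^i)\le0,
\end{equation}
where $f_i:\R^d\to\R$ and $g_i=(g_{i1},\dots,g_{im}):\R^{d_i}\to\R^m$.

\begin{assumption}\label{as:convex}
The functions $f_0$ and $g_{ij}$ are convex, and $\|g_i\|\le Z$ on $\X_i$. There is an
optimal primal-dual pair $(x^*,y^*)$; that is, $x^*$ solves~\eqref{eq:problem},
$y^*\ge0$, and $f_0(x)+\ip{y^*}{g(x)}\ge f_0(x^*)$ on $\X$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The gradients $\nabla f_i$ and $\nabla g_{ij}$ are globally Lipschitz, with constants
$L_0$ and $L_{ij}$.
\end{assumption}

\begin{assumption}\label{as:lip}
The functions $f_i$ and $g_{ij}$ are Lipschitz on $\X$ and $\X_i$, with constants
$M_0$ and $M_{ij}$.
\end{assumption}

Put $L_i^2=\sum_jL_{ij}^2$, $L_g^2=\sum_{i=1}^nL_i^2$ and
$L_{\max}=\max_{1\le i\le n}L_i$, and define $M_i$ and $M_g$ in the same way. Then
$g_i$ and $g$ are $M_g$-Lipschitz on $\X_i$ and $\X$, respectively.

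\section{Algorithm Design}

We recall the algorithm of~\cite{DT} with the choices made in its convergence
theorem: $\theta_t=\gamma_t=1$, a constant primal step size $h$ (there $\eta_t$), and a
constant dual step size $\mu$. Let $u>0$ be the smoothing radius, $\Pi$ the Euclidean
projection, and $\Y=\{y\in\R^m:y\ge0,\ \|y\|\le C\}$. The algorithm starts from
$x_0=0\in\X$ and $y_0^i=0$. Each round $t=0,\dots,T-1$ has three ingredients.

\medskip\noindent\textbf{1. Gradient estimation with delays:}
The agents draw $z_t,\hat z_t,\bar z_t\sim\mathcal N(0,I_d)$, independent of each other
and of the past, and form
\begin{gather*}
D_j(t)=\frac{f_j(x_t+uz_t)-f_j(x_t-uz_t)}{2u},\qquad
G_0^i(t)=\frac1n\sum_{j:\,b_{ij}\le t}D_j(t-b_{ij})\,z^i_{t-b_{ij}},\\
G_i(t)=\frac{g_i(x_t^i+u\hat z_t^i)-g_i(x_t^i-u\hat z_t^i)}{2u}\,(\hat z_t^i)^\top
\in\R^{m\times d_i}.
\end{gather*}
The matrix $H_i(t)$ is defined like $G_i(t)$, with $\bar z_t$ in place of $\hat z_t$.

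\medskip\noindent\textbf{2. Constraint extrapolation:}
With $\Delta_t=x_{t+1}-x_t$, agent $i$ computes
\[
\ell^i(t)=g_i(x_{t-1}^i)+G_i(t-1)\Delta_{t-1}^i,\qquad
s_t^i=2\ell^i(t)-\ell^i(t-1).
\]

\noindent\textbf{3. Averaging and primal-dual updates:}
With a doubly stochastic matrix $W$ supported on the graph,
\begin{align}
p_t^i&=\sum\nolimits_jW_{ij}y_t^j, &
y_{t+1}^i&=\Pi_\Y(p_t^i+\mu s_t^i),\label{eq:dualstep}\\
V_t^i&=G_0^i(t)+H_i(t)^\top y_{t+1}^i, &
x_{t+1}^i&=\Pi_{\X_i}(x_t^i-hV_t^i).\label{eq:primalstep}
\end{align}
The output is $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.

\begin{remark}
The algorithm's description in~\cite{DT} has a few misprints; the version above is
the one analyzed in its proofs. The start-up is not specified there. As
in~\cite{TRL}, a quotient that has not yet arrived counts as zero. We also set
$x_t=x_0$ and $G_i(t)=0$ for $t<0$.
\end{remark}

\section{Convergence Analysis}

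This section states the results, which are proved in the Supplementary Materials.
Define
\[
\bar R=\max_{x\in\X}\|x\|,\quad
\bar b^2=\frac1{n^2}\sum_{i,j}b_{ij}^2,\quad
\bb^2=\frac1{nd}\sum_{i,j}b_{ij}^2d_i,\quad
\rho=\Big\|W-\frac1n\mathbf 1\mathbf 1^\top\Big\|<1 .
\]

Two conditions are used in the proof in~\cite{DT} but are absent from its theorem
statement. First, the radius $C$, described there as a sufficiently large bound on
the optimal multiplier, needs a margin: \cite[Lemma~6]{DT} tests the dual update
against a vector whose norm exceeds that of the (smoothed problem's) multiplier by
one. Accordingly, we require $C\ge\|y^*\|+1$ for the violation bound.

Second, the queries leave $\X$, where Assumption~\ref{as:lip} says nothing. The moment
bounds in \cite[Lemmas~7 and~8]{DT} read that assumption as (a) below. We also
allow (b), which covers quadratic costs.
\begin{enumerate}
\item[(a)] $\|\nabla g_{ij}\|\le M_{ij}$ on $\X_i$, and $\|\nabla f_i\|\le M_0$ on $\R^d$.
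\item[(b)] $\|\nabla g_{ij}\|\le M_{ij}$ on $\X_i$, $\|\nabla f_i\|\le M_0$ on $\X$, and
$T\ge256L_0^2/M_0^4$.
\end{enumerate}
The gradient bounds in (b) follow from Assumption~\ref{as:lip} whenever $\X$ has
nonempty interior. Section~\ref{sec:examples} shows that the theorem fails if either
the margin or the alternative ``(a) or (b)'' is dropped.

\begin{theorem}[{\cite[Theorem~1]{DT}}]\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:lip} hold, with (a) or (b). Choose
$1/h=L_0+L_{\max}+1/\eta$ and
\[
\eta=\frac{\bar R}{\sqrt{T\xi}},\qquad
\mu=\frac{C\sqrt{2n}}{\sqrt{T\zeta}},\qquad
u=\min\Big\{\frac{M_g}{(d+6)L_g},\ \frac1{(d\sqrt T\max\{L_0,L_g\})^{1/2}}\Big\},
\]
where
\begin{align*}
\xi&=(M_0\bb\sqrt d+L_0\bar bd\bar R+2\sqrt3\,\bb dM_0)(24M_0^2+27M_g^2C^2)^{1/2}
+104M_0^2d+124M_g^2dC^2,\\
\zeta&=403dM_g^2\bar R+\frac{6dZ^2+3M_g^2\bar R+243\bar RdM_g^2}{1-\rho}.
\end{align*}
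Then $\E[f_0(\bar x_T)-f_0(x^*)]\le B_T$ and, if $C\ge\|y^*\|+1$, also
$\E\|[g(\bar x_T)]_+\|\le B_T$, where
\begin{equation}\label{eq:BT}
B_T=\frac1{\sqrt T}\Big(2\bar R\sqrt\xi+\frac C2\sqrt{n\zeta}+\frac{C+1}2\Big)
+\frac{(L_0+L_{\max})\bar R^2}{2T}.
\end{equation}
\end{theorem}

The bounds stated in~\cite{DT} for the gap and the violation are, respectively,
\begin{gather}
\frac1{\sqrt T}\Big(2\bar R\sqrt\xi+C\sqrt{n\zeta}+\frac{2C+1}2\Big)
+\frac{(L_0+L_{\max})\bar R^2}{T}+\frac{7C\sqrt{2n}}{T^{3/2}\sqrt\zeta},
\label{eq:DTgap}\\
\frac1{\sqrt T}\Big(2\bar R\sqrt\xi+\frac{L_g\bar R^2C}{\sqrt\xi}+2C\sqrt{n\zeta}+C\Big)
+\frac{(L_0+L_{\max})\bar R^2}{T}+\frac{7C\sqrt{2n}}{T^{3/2}\sqrt\zeta}.
\label{eq:DTviol}
\end{gather}
Both dominate $B_T$ term by term, the second because $C\ge\|y^*\|+1\ge1$.

Theorem~\ref{thm:main} follows by substitution from an estimate that holds for all
parameters and needs neither of the two conditions. Let $K_0\ge M_0$ and $K_g\ge M_g$
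be constants such that, for $z\sim\mathcal N(0,I_d)$, all $i$ and all $x\in\X$,
\begin{equation}\label{eq:K}
\E\|\nabla f_i(x+uz)\|^2\le K_0^2,\qquad
\sum\nolimits_j\E\|\nabla g_{ij}(x^i+uz^i)\|^2\le K_g^2 .
\end{equation}
They exist by smoothness and compactness. Put $K=K_0+CK_g$, and define the penalty
function
\[
\Phi(x)=f_0(x)-f_0(x^*)+C\|[g(x)]_+\|
=f_0(x)-f_0(x^*)+\max_{y\in\Y}\ip y{g(x)} .
\]

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:convex}--\ref{as:lip}, for all $h,\mu,u,C>0$ and $T\ge1$,
\begin{equation}\label{eq:general}
\begin{aligned}
\E\Phi(\bar x_T)\le{}&\frac{\bar R^2}{2hT}+hdK(39K+6\bb K_0)+2K_0\bar R\sqrt{\frac nT}\\
&+\frac{nC^2}{2\mu T}+\frac{\mu nZ^2}{2(1-\rho^2)}+\frac{u^2d}2(L_0+CL_g).
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:convex}--\ref{as:lip} and the gradient bounds in (b) hold, and
let $C\ge\|y^*\|+1$. For suitable $h,\mu,u$, the expected gap and the expected
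violation are at most $\epsilon$ after
\[
O\Big(\frac1{\epsilon^2}\Big(d(1+\bb)+\frac{n^2}{1-\rho}\Big)\Big)
\]
queries per agent. The hidden constant depends only on $M_0,M_g,\bar R,C$ and $Z$.
\end{corollary}

Since $n\le d$, this implies the complexity
$O(d\epsilon^{-2}\max\{\bar b+\bb,\,n/(1-\rho)\})$ of~\cite[Corollary~1]{DT}. In the new
bound, the dimension no longer multiplies $1/(1-\rho)$.

\begin{remark}
The proof does not use the mutual independence of $z_t,\hat z_t,\bar z_t$, on which
the analysis in~\cite{DT} relies. One may take $z_t=\hat z_t=\bar z_t$, which reduces
the number of joint actions queried per round from seven to three.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

The following examples explain the two conditions in Theorem~\ref{thm:main} and play
no part in its proof. Each has $n=m=1$ and satisfies
Assumptions~\ref{as:convex}--\ref{as:lip}.

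\begin{example}[$C=\|y^*\|$ is not enough]
Let $\X=[-1,1]$, $f_1(x)=-x$, $g(x)=x+\frac12$ and $C=y^*=1$. Then
$V_t\le\bar z_t^2-z_t^2$. Since $\Pi_\X$ is monotone, $x_t\ge x_t'$, where $x_0'=0$ and
$x_{t+1}'=\Pi_\X(x_t'+h(z_t^2-\bar z_t^2))$. The law of $x_t'$ is symmetric, so
$\E g(\bar x_T)\ge\frac12$ for every $T$, whereas \eqref{eq:DTviol} tends to zero.
\end{example}

\begin{example}[Lipschitz continuity on a flat set is not enough]
Let $\X=[-1,1]\times\{0\}$, $f_1(v,w)=v+\lambda w$ and $g=0$. Take $C$ and all constants
in the assumptions equal to $1$. Then \eqref{eq:DTgap} does not depend on $\lambda$; fix
$T$ so that it is below $\frac12$. As $\lambda\to\infty$, $v_{t+1}$ tends almost surely to
$-\operatorname{sign}(z_{t,1}z_{t,2})$, so the expected gap tends to $1$.
\end{example}

\begin{example}[The threshold in (b) cannot be removed]
Let $d=2k$, $g=0$, and
\[
\X=[-k^{-1/2},k^{-1/2}]^k\times[-\varepsilon,0]^k,\qquad
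f_1(v,w)=\frac4{\sqrt{kT}}\sum_{l=1}^kv_l+\frac{\sqrt T}2\|[w]_+\|^2 .
\]
Take $M_0=4/\sqrt T$, $L_0=\sqrt T$, $C=1$, $Z=1/\sqrt T$, $M_g=\varepsilon$ and
$L_g=\varepsilon^2$. For fixed $k$ and $T$, the expected gap and \eqref{eq:DTgap} both
converge as $\varepsilon\downarrow0$, so it suffices to compare their limits. In the
limit, $w_t=0$ and $u=(dT)^{-1/2}$; as $T\to\infty$, $h\sim T^{-1/2}$ and
\eqref{eq:DTgap} is $(\frac52+o(1))/\sqrt T$. Moreover,
\[
D_1(t)=\frac4{\sqrt{kT}}\sum_{l\le k}z_{t,l}+\frac1{4\sqrt d}\sum_{l>k}z_{t,l}|z_{t,l}| .
\]
Thus each coordinate of $\sqrt k\,v_t$ is a random walk projected onto $[-1,1]$. Its
i.i.d.\ increments have mean $\sim-4/T$, variance $\sim\sigma^2/T$ with $\sigma^2=3k/32$,
and fourth moment $O(T^{-2})$. Two-sided reflection is continuous in the uniform
norm~\cite{KLRS}. Hence, by Donsker's theorem, the time-rescaled walk converges in law to a Brownian
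motion $X$ with $X_0=0$, drift $-4$ and variance $\sigma^2$, reflected at $\pm1$.
It\^o's formula for $x^3/3-x$, whose derivative vanishes at $\pm1$, gives
\[
\sigma^2\,\E\!\int_0^1X_s\,ds=\E[X_1^3/3-X_1]-4\,\E\!\int_0^1(1-X_s^2)\,ds\ge-5 .
\]
So $\sqrt T$ times the expected gap tends to
$4(1+\E\int_0^1X_s\,ds)\ge4-20/\sigma^2$. This exceeds $\frac52$ for large $k$.
\end{example}

\section{Conclusion}

We derived the convergence theorem of~\cite{DT} from one primal and one dual
inequality, treating extrapolation and delay as perturbations. The argument also
improves the oracle complexity and permits a single perturbation vector per round.
It uses the boundedness of $\Y$, so it does not answer the question, raised
in~\cite{DT}, of whether the dual projection can be removed.

\newpage
\section{Supplementary Materials}

Sums over $t$ run from $0$ to $T-1$. For a random vector or matrix $X$, write
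$\rms X=(\E\|X\|_F^2)^{1/2}$, where $\|\cdot\|_F$ is the Euclidean norm of the entries.
Let $\F_t$ be generated by the perturbations of the rounds before $t$. Then $x_t$ and
$s_t^i$, and therefore also $y_{t+1}^i$, are $\F_t$-measurable.

\subsection{Some Auxiliary Lemmas}

We use two classical facts. If $z\sim\mathcal N(0,I_p)$, and $F\in C^1(\R^p)$ and
$\nabla F$ have polynomial growth, then $\E[z_kF(z)]=\E[\partial_kF(z)]$ (integration by
parts) and $\operatorname{Var}F(z)\le\E\|\nabla F(z)\|^2$ (the Poincar\'e
inequality~\cite[Theorem~3.20]{BLM}).

\begin{lemma}\label{lem:gauss}
Let $\phi:\R^p\to\R$ have an $L$-Lipschitz gradient, let $z\sim\mathcal N(0,I_p)$, and
suppose $\rms{\nabla\phi(x+uz)}\le\kappa$. Then $D=(\phi(x+uz)-\phi(x-uz))/(2u)$ satisfies
\begin{equation}\label{eq:moments}
\|\E[Dz]\|\le\kappa,\qquad \E[D^2z_k^2]\le6\kappa^2\quad(1\le k\le p).
\end{equation}
If $\phi$ is convex, then for every $x'$,
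\begin{equation}\label{eq:subgrad}
\phi(x)-\phi(x')\le\ip{\E[Dz]}{x-x'}+u^2pL/2 .
\end{equation}
\end{lemma}

\begin{proof}
As a function of $z$, $D$ is odd and has gradient
$\frac12(\nabla\phi(x+uz)+\nabla\phi(x-uz))$. Hence $\E D=0$, $\rms{\nabla D}\le\kappa$, and
$\E[Dz]=\E\nabla\phi(x+uz)$, which has norm at most $\kappa$. The Poincar\'e inequality gives
$\E D^2\le\kappa^2$. Integration by parts with $F=z_kD^2$ gives
\[
\E[z_k^2D^2]=\E D^2+2\E[z_kD\,\partial_kD]\le\kappa^2+\tfrac12\E[z_k^2D^2]+2\kappa^2,
\]
which proves~\eqref{eq:moments}. For~\eqref{eq:subgrad}, take expectations in
$\phi(x+uz)-\phi(x'+uz)\le\ip{\nabla\phi(x+uz)}{x-x'}$. Here
$\E\phi(x+uz)\ge\phi(x)$ by convexity, and $\E\phi(x'+uz)\le\phi(x')+u^2pL/2$ by
smoothness.
\end{proof}

\begin{lemma}\label{lem:steps}
For all $i,j$ and $t\ge0$,
\begin{gather}
\rms{D_j(t)z_t^i}\le\sqrt{6d_i}\,K_0,\qquad
\rms{\Delta_t^i}\le h\rms{V_t^i}\le h\sqrt{6d_i}\,K,\label{eq:steps}\\
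\E\|s_t^i-g_i(x_t^i)\|\le23\,hd_iK_gK.\label{eq:extrap}
\end{gather}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:moments} conditionally on $\F_t$, use~\eqref{eq:K}, and sum over entries.
This gives the first bound, as well as $\rms{G_i(t)},\rms{H_i(t)}\le\sqrt{6d_i}\,K_g$. The
rest of~\eqref{eq:steps} follows from~\eqref{eq:primalstep} and the triangle inequality,
since projections are nonexpansive and $\|y_{t+1}^i\|\le C$. Finally,
\[
s_t^i-g_i(x_t^i)=[g_i(x_{t-1}^i)-g_i(x_t^i)]+[g_i(x_{t-1}^i)-g_i(x_{t-2}^i)]
+2G_i(t-1)\Delta_{t-1}^i-G_i(t-2)\Delta_{t-2}^i .
\]
By Lipschitz continuity and the Cauchy--Schwarz inequality, its expected norm is at
most $(2+3\sqrt{6d_i})K_g\cdot h\sqrt{6d_i}\,K\le23\,hd_iK_gK$.
\end{proof}

\subsection{A Critical Lemma for the Dual Iterates}

For $y\in\Y$, define
\[
Q_t(y)=\sum_i\ip{s_t^i}{y-y_{t+1}^i}+\sum_i\ip{y_{t+1}^i}{g_i(x^{*i})}.
\]
The second sum can be positive, because feasibility of $x^*$ controls only
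$\sum_ig_i(x^{*i})$ and the local multipliers differ. This is the only place where
consensus is needed.

\begin{lemma}\label{lem:dual}
On every sample path and for every $y\in\Y$,
\[
\frac1T\sum_tQ_t(y)\le\frac{nC^2}{2\mu T}+\frac{\mu nZ^2}{2(1-\rho^2)} .
\]
\end{lemma}

\begin{proof}
Let $A_t=\sum_i\|p_t^i-y\|^2$. Fix $t$, and put $\bar y=\frac1n\sum_iy_{t+1}^i$ and
$\delta^2=\sum_i\|y_{t+1}^i-\bar y\|^2$. Multiplication by $W$ preserves the mean and
contracts the deviation from it by the factor $\rho$. Therefore
\[
A_{t+1}\le n\|\bar y-y\|^2+\rho^2\delta^2=\sum_i\|y_{t+1}^i-y\|^2-(1-\rho^2)\delta^2 .
\]
The optimality condition of the projection in~\eqref{eq:dualstep} gives
\[
2\mu\ip{s_t^i}{y-y_{t+1}^i}\le2\ip{y_{t+1}^i-p_t^i}{y-y_{t+1}^i}
\le\|p_t^i-y\|^2-\|y_{t+1}^i-y\|^2 .
\]
Since $\ip{\bar y}{g(x^*)}\le0$, the second sum in $Q_t(y)$ is at most
$\sum_i\ip{y_{t+1}^i-\bar y}{g_i(x^{*i})}\le\sqrt nZ\delta$. Combining these three bounds
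and maximizing over $\delta$, we get
\[
Q_t(y)\le\frac{A_t-A_{t+1}}{2\mu}-\frac{1-\rho^2}{2\mu}\delta^2+\sqrt nZ\delta
\le\frac{A_t-A_{t+1}}{2\mu}+\frac{\mu nZ^2}{2(1-\rho^2)} .
\]
Sum over $t$ and use $A_0=n\|y\|^2\le nC^2$.
\end{proof}

\subsection{A Bound for the Primal Iterates}

Define $P_t=f_0(x_t)-f_0(x^*)+\sum_i\ip{y_{t+1}^i}{g_i(x_t^i)-g_i(x^{*i})}$.

\begin{lemma}\label{lem:primal}
We have
\[
\frac1T\sum_t\E P_t\le\frac{\bar R^2}{2hT}+3hdK^2+6hd\bb K_0K
+2K_0\bar R\sqrt{\frac nT}+\frac{u^2d}2(L_0+CL_g).
\]
\end{lemma}

\begin{proof}
Let $U_t=\frac1n\sum_jD_j(t)z_t$, the two-point estimator for $f_0$ without delay.
Conditionally on $\F_t$, apply~\eqref{eq:subgrad} to $f_0$ and to each convex function
$\ip{y_{t+1}^i}{g_i(\cdot)}$, whose gradient is $CL_g$-Lipschitz. Adding the results gives
\begin{equation}\label{eq:Pt}
\E P_t\le\E\ip{V_t}{x_t-x^*}+\E\ip{U_t-G_0(t)}{x_t-x^*}+\frac{u^2d}2(L_0+CL_g),
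\end{equation}
where $V_t$ and $G_0(t)$ have blocks $V_t^i$ and $G_0^i(t)$.

For the first term, expand $\|x_{t+1}-x^*\|^2\le\|x_t-x^*-hV_t\|^2$, sum over $t$, and
use~\eqref{eq:steps}:
\[
\sum_t\E\ip{V_t}{x_t-x^*}\le\frac{\bar R^2}{2h}+3ThdK^2 .
\]

For the second term, note that agent $i$ uses $D_j(t)z_t^i$ in round $t+b_{ij}$ if
$t+b_{ij}<T$, and never otherwise. Hence
\begin{align*}
\sum_t\ip{U_t-G_0(t)}{x_t-x^*}
={}&\frac1n\sum_{t,j}\ \sum_{i:\,t+b_{ij}<T}\ip{D_j(t)z_t^i}{x_t^i-x_{t+b_{ij}}^i}\\
&+\frac1n\sum_{t,j}\ \sum_{i:\,t+b_{ij}\ge T}\ip{D_j(t)z_t^i}{x_t^i-x^{*i}} .
\end{align*}
By~\eqref{eq:steps} and the Cauchy--Schwarz inequality, each inner product in the first
line has expectation at most $6hK_0Kb_{ij}d_i$. Jensen's inequality with weights
$d_i/(nd)$ gives $\frac1n\sum_{i,j}b_{ij}d_i\le d\bb$. So the first line contributes at most
$6Thd\bb K_0K$.

In the second line, the sum over $i$ is the inner product of $D_j(t)z_t$ with an
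$\F_t$-measurable vector of norm at most $2\bar R$. By~\eqref{eq:moments}, its expectation
is at most $2K_0\bar R$. Since $b_{ij}<n$, this sum is nonempty for at most
$\min\{n,T\}\le\sqrt{nT}$ values of $t$. So the second line contributes at most
$2K_0\bar R\sqrt{nT}$. Averaging~\eqref{eq:Pt} over $t$ proves the lemma.
\end{proof}

\subsection{Convergence Rate and Constraint Violation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For every $y\in\Y$, the definitions of $P_t$ and $Q_t$ give
\[
f_0(x_t)-f_0(x^*)+\ip y{g(x_t)}=P_t+Q_t(y)+\sum_i\ip{g_i(x_t^i)-s_t^i}{y-y_{t+1}^i}.
\]
Here $\|y-y_{t+1}^i\|\le\sqrt2\,C$, because both vectors are nonnegative and have norm at
most $C$. Let $\tilde x=\frac1T\sum_tx_t$. Average over $t$, use convexity, and maximize
over $y$ on each sample path:
\[
\Phi(\tilde x)\le\frac1T\sum_tP_t+\max_{y\in\Y}\frac1T\sum_tQ_t(y)
+\frac{\sqrt2\,C}T\sum_{t,i}\|s_t^i-g_i(x_t^i)\| .
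\]
By~\eqref{eq:extrap} and $CK_g\le K$, the last term has expectation at most $33hdK^2$.
Also, $\Phi$ is $K$-Lipschitz on $\X$ and $\bar x_T-\tilde x=\frac1T\sum_t\Delta_t$, so
\eqref{eq:steps} gives $\E\Phi(\bar x_T)-\E\Phi(\tilde x)\le h\sqrt{6d}\,K^2\le3hdK^2$.
Adding the bounds of Lemmas~\ref{lem:dual} and~\ref{lem:primal}
yields~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $K_0=\frac54M_0$ and $K_g=\frac54M_g$. Indeed, by smoothness and the gradient
bounds, \eqref{eq:K} holds with the constants $M_0+u\sqrt dL_0$ and $M_g+u\sqrt dL_g$. We have
$u\sqrt dL_g\le M_g\sqrt d/(d+6)\le M_g/4$. In case (b),
$(u\sqrt dL_0)^2\le L_0/\sqrt T\le M_0^2/16$. In case (a), the first bound
in~\eqref{eq:K} already holds with $M_0$.

Put $M=M_0+CM_g$, so that $K=\frac54M$. Since $M_0^2+C^2M_g^2\ge M^2/2$ and $n\le d$,
\[
\xi\ge dM(52M+12\bb M_0),\qquad \xi\ge100nM_0^2,\qquad
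\zeta\ge\frac{6nZ^2}{1-\rho^2}.
\]
With $h\le\eta$, the terms of~\eqref{eq:general} therefore satisfy
\begin{align*}
\frac{\bar R^2}{2hT}&=\frac{(L_0+L_{\max})\bar R^2}{2T}+\frac12\bar R\sqrt{\xi/T},\\
hdK(39K+6\bb K_0)&\le\frac{25}{16}\cdot\frac34\,\eta\xi\le\frac54\bar R\sqrt{\xi/T},\\
2K_0\bar R\sqrt{n/T}&\le\frac14\bar R\sqrt{\xi/T},\\
\frac{nC^2}{2\mu T}+\frac{\mu nZ^2}{2(1-\rho^2)}
&\le\Big(\frac{\sqrt2}4+\frac{\sqrt2}{12}\Big)C\sqrt{n\zeta/T}\le\frac C2\sqrt{n\zeta/T},\\
\frac{u^2d}2(L_0+CL_g)&\le\frac{1+C}{2\sqrt T}.
\end{align*}
The right-hand sides add up to $B_T$, so $\E\Phi(\bar x_T)\le B_T$. Both claims follow,
because on $\X$ we have $\Phi(x)\ge f_0(x)-f_0(x^*)$ and, by Assumption~\ref{as:convex},
\[
\Phi(x)\ge C\|[g(x)]_+\|-\ip{y^*}{g(x)}\ge(C-\|y^*\|)\,\|[g(x)]_+\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose $u$ so small that $K_0=\frac54M_0$ and $K_g=\frac54M_g$ satisfy~\eqref{eq:K} and
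the last term of~\eqref{eq:general} is at most $\epsilon/2$. With $h=(Td(1+\bb))^{-1/2}$ and
$\mu=\sqrt{(1-\rho)/T}$, the other terms are
$O\big((\sqrt{d(1+\bb)}+n/\sqrt{1-\rho})/\sqrt T\big)$. As above, $\Phi$ dominates both
the gap and the violation, and each round uses at most seven queries per agent.
\end{proof}

\end{document}
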